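# Publishing the Per-instance Privacy of Any Subsampled Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual's per-instance privacy loss measures how much a released output reveals about her, but it is itself a function of the sensitive dataset. Earlier methods for publishing it are tied to particular algorithms, most notably objective perturbation. We give a method that works for every algorithm run on a Poisson subsample, and we determine its optimal cost. Suppose that sampling at rate $q$ amplifies the algorithm's guarantee to $\epsilon$-differential privacy, with $\epsilon\le1$. Then the exact *ex-post* losses of all individuals in a finite domain $\mathcal Z$ can be published to within $\alpha\epsilon$ under $(O(k(q+\epsilon)),\delta)$-differential privacy, where, in the main range of parameters,

$$k=\alpha^{-2}\,\log^{3/2}|\mathcal Z|\cdot\min\{\log|\mathcal Z|,\ \log(1/\delta)\}^{1/2}.$$

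A lower bound matches this cost up to a constant factor, for both pure and approximate privacy. The same report has per-instance guarantees even when the algorithm is not differentially private.

## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] describes an algorithm by a guarantee that covers every dataset and every person. Someone who has contributed her data has a narrower concern: how much did this output, computed from this dataset, reveal about her?

*Per-instance differential privacy* (pDP) [Wang, 2019] and its *ex-post* refinement [Redberg and Wang, 2021] answer that question. The answer depends on everyone else's data, however, so the curator cannot simply announce it. Wang [2019] posed the problem of publishing it privately.

Redberg and Wang [2021] solved the problem for objective perturbation. They release a function into which anybody, in the dataset or not, can substitute her own record. Their method starts from a closed form for the privacy loss, in which the dataset appears only through a gradient and a Hessian, and adds noise to these two quantities.

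Most algorithms have no such closed form. Their losses form a table with one entry per possible record, and each entry can depend on the dataset in an arbitrary way. Treating the entries as generic low-sensitivity queries multiplies the privacy cost by a polynomial in the size of the domain or of the dataset. We show that for subsampled algorithms the right factor is polylogarithmic. Our contributions are the following.

- We construct a privacy report for **any** algorithm run on a Poisson subsample (Theorem 7). It estimates the exact *ex-post* pDP loss of all individuals at once. It assumes no convexity or smoothness, and nothing about the output space. Both its error and its cost are bounded per instance.
- We prove that its cost is **optimal up to a constant factor** in the sampling rate, the accuracy, the domain size and $\delta$ (Theorem 9). Without subsampling, no general report exists (Example 3).
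- As a tool, we show that **arbitrary** counting queries on rows with $w$ binary attributes can be answered under per-attribute DP from a number of rows that grows like $\sqrt{\log w}$, or like $\log w$ for pure DP (Theorem 6). Private multiplicative weights needs $\sqrt w$. The proof turns a per-instance analysis into a worst-case guarantee.

The results are information-theoretic. We make no claim of computational efficiency.

### 1.1 Related Work

The closest work is that of Redberg and Wang [2021], whose definition and problem statement we adopt. Their definition extends the *ex-post* DP of Ligett et al. [2017]. Papernot et al. [2018] and Redberg et al. [2023] privately release a single data-dependent bound for specific mechanisms. Feldman and Zrnic [2021] and Yu et al. [2023] track individual bounds that depend only on a person's own record and on released iterates. Thudi et al. [2024] give dataset-dependent bounds for noisy gradient descent. To our knowledge, no earlier work publishes the per-instance losses of a general algorithm at polylogarithmic overhead.

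Per-attribute DP appears in Kifer and Machanavajjhala [2011]. Ghazi et al. [2022] study query release under it, obtain bounds on averaged errors, and ask for a bound on the maximum error. Under ordinary DP, the optimal rates for query release are attained by Hardt and Rothblum [2010] for $\delta>0$, and by Fitzsimons [2026] and Zou [2026] for $\delta=0$. Matching lower bounds for $\delta>0$ are due to Bun et al. [2014] and Lyu and Talwar [2024]. Applied to our tables, these algorithms would need a number of rows polynomial in $|\mathcal Z|$.

Several ideas in the proofs are borrowed. Writing a likelihood ratio as a posterior expectation is standard for missing data [Thompson and Guo, 1991]. Our pure-DP subroutine, like that of Fitzsimons [2026], samples a multiplicative-weights transcript. A round of our approximate-DP subroutine is a clipped form of the information bottleneck [Tishby et al., 1999], analyzed through the optimality condition for mixture likelihoods [Lindsay, 1983]. Following a posterior through many small updates is in the spirit of stochastic localization [Eldan, 2013]. Our lower bound combines the composition technique of Bun et al. [2014] with a theorem of Steinke and Ullman [2015].

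## 2 Preliminaries

### 2.1 Symbols and Notation

The data domain $\mathcal Z$ is finite, so $\log|\mathcal Z|$ is proportional to the number of bits in a record. Records may carry identifiers, and a dataset is a set $D\subseteq\mathcal Z$. For $z\in\mathcal Z$ we write $D^+=D\cup\{z\}$ and $D^-=D\setminus\{z\}$, and $D_{\pm z}$ is whichever of the two differs from $D$.

For a distribution $\sigma$ and a function $f$, $\langle\sigma,f\rangle$ is the expectation of $f$ under $\sigma$. Logarithms are natural, $H$ is entropy, and $\log(1/0)=\infty$. The map $\mathrm{clip}_I$ sends a number to the nearest point of the interval $I$.

### 2.2 Differential Privacy

**Definition 1** (pDP and DP). An algorithm $\mathcal A$ satisfies $(\epsilon,\delta)$-pDP at $(D,z)$ if $\Pr[\mathcal A(D^+)\in E]\le e^\epsilon\Pr[\mathcal A(D^-)\in E]+\delta$ for all events $E$, and likewise with $D^+$ and $D^-$ exchanged. It satisfies $(\epsilon,\delta)$-DP if this holds at every $(D,z)$.

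**Definition 2** (*Ex-post* pDP loss; Redberg and Wang, 2021). Let $p_D$ be the density of $\mathcal A(D)$. The loss of $z$ at output $o$ is

$$\epsilon(o,D,D_{\pm z})=\left|\log\frac{p_{D^+}(o)}{p_{D^-}(o)}\right|.$$

Even an extremely private algorithm can have losses that are impossible to publish.

**Example 3** (DP alone is not enough). Let $\mathcal Z$ consist of records $x\in\{0,1\}^d$ and *probes* $j\in[d]$, and fix any $\epsilon\in(0,1]$. On a dataset of the form $\{x,j\}$, the algorithm outputs a bit with mean $\frac12+\frac{\epsilon x_j}{8}$. On every other dataset it outputs a fair bit. This algorithm is $\epsilon$-DP.

At $D=\{x\}$, the loss of probe $j$ is $0$ if $x_j=0$ and exceeds $\epsilon/5$ if $x_j=1$. A report with error $\epsilon/10$ therefore reveals all of $x$, however small $\epsilon$ is.

**Problem statement.** After releasing $o$, the curator should publish one report. Any individual $z$, knowing only her record and whether she contributed it, should be able to read from the report an estimate $\tilde\epsilon(z)$ of $\epsilon(o,D,D_{\pm z})$. The output and the whole report together must be private.

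### 2.3 Problem Setting

Let $\mathcal M$ be any randomized algorithm on subsets of $\mathcal Z$, with densities $m(o\mid S)$ relative to a common measure. Fix $q\in(0,\frac12]$. The *subsampled algorithm* $\mathcal A$ forms a secret set $S$ by keeping each record of $D$ independently with probability $q$, and outputs $o\sim\mathcal M(S)$.

This is the standard way to amplify privacy [Kasiviswanathan et al., 2011; Balle et al., 2018]. If $\mathcal M$ is $\epsilon_0$-DP, then $\mathcal A$ is $\epsilon$-DP with

$$\epsilon=\log\big(1+q(e^{\epsilon_0}-1)\big).\tag{1}$$

## 3 Privately Publishable pDP for Arbitrary Algorithms

### 3.1 pDP Analysis of Subsampled Algorithms

Fix $(D,z)$, and consider an observer who sees $o$ and also learns which of the *other* records were sampled. Let $P$ and $Q$ be the laws of $(S\setminus\{z\},o)$ when $\mathcal A$ runs on $D^-$ and on $D^+$. Their likelihood ratio $dQ/dP$ is

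$$r_z(S,o)=1-q+q\,\frac{m(o\mid S\cup\{z\})}{m(o\mid S\setminus\{z\})},$$

with $0/0=1$ and $c/0=\infty$ for $c>0$. The function $r_z$ does not depend on $D$.

**Definition 4** (Informed loss). The pair $(D,z)$ has *informed loss* $(\mu,\zeta)$ if the event $G=\{|\log r_z|\le\mu\}$ has probability at least $1-\zeta$ under both $P$ and $Q$.

This per-instance quantity will set the scale of our error and of our cost. Worst-case guarantees bound it.

**Proposition 5.** *If $\mathcal M$ is $\epsilon_0$-DP, every pair has informed loss $(\epsilon,0)$, with $\epsilon$ as in (1). If $\mathcal M$ is $(\epsilon_0,\delta_0)$-DP, every pair has informed loss $\big(\log(1+q(2e^{\epsilon_0}-1)),\,3\delta_0\big)$.*

A *replica* is a fresh draw from the conditional law of the subsample given the output:

$$\pi_D(S\mid o)=\frac{q^{|S|}(1-q)^{|D\setminus S|}\,m(o\mid S)}{p_D(o)},\qquad S\subseteq D.$$

When all densities are positive, summing $Q=r_zP$ over subsamples gives

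$$\frac{p_{D_{\pm z}}(o)}{p_D(o)}=\begin{cases}\mathbb E_{S\sim\pi_D(\cdot\mid o)}\ r_z(S,o)&\text{if }z\notin D,\\ \mathbb E_{S\sim\pi_D(\cdot\mid o)}\ r_z(S,o)^{-1}&\text{if }z\in D.\end{cases}\tag{2}$$

So every individual's exact loss is determined by the mean of a public function under one common distribution. This identity takes the place of a closed form.

### 3.2 Releasing Statistics of the Replicas

Replicas consist of raw records and cannot be published. Nor are they ordinary subsamples, because conditioning on $o$ can correlate the records arbitrarily.

Nevertheless, adding $z$ to the dataset changes a replica in only two ways. It reweights the law of the other records by a factor $e^{\pm O(\mu)}$, and it inserts $z$ with probability at most $q+\mu$. If we store replicas as indicator vectors, an insertion flips one bit. It is therefore enough to protect single bits of a table.

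An algorithm on tables $X=(x_1,\dots,x_t)$ with rows in $\{0,1\}^w$ is *$(\epsilon,\delta)$-DP per attribute* if it satisfies the DP inequality for all tables that differ in one bit. In the next theorem the queries may depend on the distribution that is output. This will let us release medians.

**Theorem 6** (Per-attribute query release). *Let $\gamma,\rho\in(0,\frac12]$, $\epsilon\in(0,1]$ and $\delta\in[0,\frac12]$. To each distribution $\sigma$ on $\{0,1\}^w$ assign arbitrary functions $f_1^\sigma,\dots,f_N^\sigma:\{0,1\}^w\to[0,1]$. Put $\beta=2\gamma^{-2}\log(40N/\rho)$ and $L=\log(2tw/\gamma)$, and suppose that*

$$t\ \ge\ \frac{20\beta}{\epsilon}\sqrt{L\cdot\min\{L,\log(8/\delta)\}}.\tag{3}$$

*Then there is an algorithm $\mathcal B$, $(\epsilon,\delta)$-DP per attribute, that on every table $X$ outputs with probability at least $1-\rho$ a distribution $\sigma$ satisfying*

$$\Big|\langle\sigma,f_j^\sigma\rangle-\frac1t\sum_{i=1}^tf_j^\sigma(x_i)\Big|\le\gamma\qquad\text{for all }j\in[N].\tag{4}$$

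*Proof sketch.* We flip each bit of a random row with a probability so small that the row rarely changes. Any mixture of such noisy rows has a log-density that changes by at most $L$ per bit. For $\delta=0$, we use the log-likelihood of such a mixture as the score of an exponential mechanism.

For $\delta>0$, we fix a prior on tables and refine the posterior over many rounds. A round charges a bit according to how much it moves the posterior odds of that bit. The odds form a bounded martingale, so the squared charges sum to $O(L)$ however many rounds are run. A minimax argument removes the prior. Appendix A contains the full proof. ∎

### 3.3 The Privacy Report

We group the replicas into rows, evaluate (2) on each row, and release the medians of these estimates.

> **Algorithm 1.** Privacy report for a subsampled algorithm
>
> **Input:** dataset $D$, output $o$ of $\mathcal A(D)$, parameters $\alpha,\rho\in(0,\frac12]$ and $\delta\in[0,\frac12]$.
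>
> 1. Set $b=\lceil400/\alpha^2\rceil$, $w=b|\mathcal Z|$ and $N=6|\mathcal Z|$. Let $t$ be the least integer satisfying (3) with $\gamma=\frac14$, privacy $(1,\delta)$ and failure probability $\rho/2$. Set $k=bt$.
> 2. Draw $k$ independent replicas. Arrange them in a table $X$ of $t$ rows, each holding the indicator vectors of $b$ replicas.
> 3. Let $\bar r_z=\mathrm{clip}_{[1/e,e]}\,r_z(\cdot,o)$. For each $z\in\mathcal Z$, define three statistics of a row $x=(S_1,\dots,S_b)$:
> $$g_{z,\pm}(x)=\log\Big(\frac1b\sum_{l=1}^b\bar r_z(S_l)^{\pm1}\Big),\qquad g_{z,0}(x)=\frac{|\{l:z\notin S_l\}|}{(1-q)b}.$$
> 4. For a statistic $g$, let $a_g(\sigma)$ be its smallest median under $\sigma$. Compute $\sigma=\mathcal B(X)$ for the $N$ queries $\mathbf 1[g\le a_g(\sigma)]$ and $\mathbf 1[g\ge a_g(\sigma)]$.
>
> **Output:** the medians $(a_{z,+},a_{z,-},a_{z,0})_{z\in\mathcal Z}$ of the statistics under $\sigma$.

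Individual $z$ reads $\tilde\epsilon(z)=|a_{z,-}|$ if she contributed her record, and $\tilde\epsilon(z)=|a_{z,+}|$ otherwise.

**Theorem 7** (Main theorem). *Let $\mathcal M$ be any randomized algorithm, and let $\Lambda=\log\frac{|\mathcal Z|}{\alpha\rho}$. Algorithm 1 uses*

$$k=O\big(\alpha^{-2}\Lambda^{3/2}\min\{\Lambda,\log(1/\delta)\}^{1/2}\big)$$

*replicas. Fix $D$, and let $\mathcal Y\subseteq\mathcal Z$ be any set of individuals with informed losses $(\mu_z,\zeta_z)$, where $0<\mu_z\le1$. Put*

$$\epsilon_z'=5k(q+\mu_z),\qquad\zeta_z'=\Big(k+\frac{20}{\alpha\mu_z}\Big)\zeta_z.$$

1. *For each $z\in\mathcal Y$, the output $o$ and the report together satisfy $(\epsilon_z',\ e^{\epsilon_z'}\delta+\zeta_z')$-pDP at $(D,z)$.*
2. *With probability at least $1-\rho-\sum_{z\in\mathcal Y}\zeta_z'$,*
$$\big|\tilde\epsilon(z)-\epsilon(o,D,D_{\pm z})\big|\le\alpha\mu_z\qquad\text{for all }z\in\mathcal Y.$$
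3. *With probability at least $1-\rho$, every $z\in D$, whatever her informed loss, satisfies*
$$\big|a_{z,0}-p_{D^-}(o)/p_{D}(o)\big|\le\alpha.$$

The proof is in Appendix B. Combining it with Proposition 5 gives the worst-case form.

**Corollary 8.** *Let $\mathcal M$ be $\epsilon_0$-DP, and suppose that $0<\epsilon\le1$ in (1). Then the output and the report together are $(\epsilon',e^{\epsilon'}\delta)$-DP with $\epsilon'=5k(q+\epsilon)$. With probability at least $1-\rho$, the ex-post loss of every $z\in\mathcal Z$ is reported to within $\alpha\epsilon$.*

If $\epsilon_0\ge1$, then $q\le\epsilon$, so the total cost is at most $10k\epsilon$. Taking $\delta=0$ gives pure DP. Approximately private algorithms are covered in the same way by the second part of Proposition 5.

**Per-instance accuracy at per-instance cost.** Algorithm 1 is never told the values $\mu_z$. An individual with a small informed loss automatically receives a proportionally precise answer. Her cost is $O(k(q+\mu_z))$ even if $\mathcal A$ has a large or infinite worst-case $\epsilon$, which is the situation that motivates pDP. By Statement 3, a contributor whom the output has badly exposed also finds that out.

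### 3.4 The Cost Is Optimal

For objective perturbation, Redberg and Wang [2021] publish their report at no more than a constant-factor overhead. For a general algorithm, the factor $k$ is the price of a report that is accurate for everyone.

**Theorem 9.** *There is a constant $c>0$ with the following property. Suppose that*

$$|\mathcal Z|\ge1/c,\qquad\alpha\le c,\qquad|\mathcal Z|^{-1/10}\le q\le\frac{\alpha^2}{\log^2|\mathcal Z|},\qquad0\le\delta\le q^4,$$

*and let $\epsilon$ be given by (1) with $\epsilon_0=1$. There is a $1$-DP algorithm $\mathcal M$ with a one-bit output such that the following holds. If an $(\epsilon',\delta)$-DP procedure releases $o\sim\mathcal A(D)$ and a report, and for every $D$ the report has error at most $\alpha\epsilon$ at all $z$ with probability $0.99$, then*

$$\epsilon'\ \ge\ c\,\epsilon\,\alpha^{-2}\log^{3/2}|\mathcal Z|\cdot\min\{\log|\mathcal Z|,\log(1/\delta)\}^{1/2}.$$

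In this range, with $\rho=0.01$, we have $\Lambda=\Theta(\log|\mathcal Z|)$ and $k\epsilon=O(1)$. Corollary 8, run with $\delta$ divided by a constant, therefore matches Theorem 9 up to a constant factor. The proof, in Appendix B, hides a counting query in the loss of each probe.

## 4 Conclusion

The *ex-post* pDP losses of an algorithm can be published without a formula for them. Subsampling suffices, and the optimal overhead is a specific polynomial in the length of a record and in $1/\alpha$.

The result has limits. The report gives a small total loss only when $q$ is of order $1/k$ or less, as Theorem 9 shows is necessary. It describes the loss caused by $o$, while its own cost is bounded by Theorem 7 and is not itself published. It also requires exact densities and exact posterior samples, and for $\delta>0$ the subroutine comes from a minimax argument. Natural next steps are to find classes of algorithms with efficient reports, and to treat algorithms that resample the full dataset over many epochs.

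# Appendix

## A Per-attribute Query Release

This section proves Theorem 6.

### A.1 Noisy Rows and Tilts

Let $\kappa_x$ be the law of the row $x$ after each bit is flipped independently with probability $e^{-L}=\gamma/(2tw)$. Let $\kappa_X=\frac1t\sum_i\kappa_{x_i}$, and let $\mathcal C$ be the convex hull of all the $\kappa_x$. This set is compact and contains the uniform distribution.

Write $y^a$ for $y$ with bit $a$ flipped, and put $\partial_ah(y)=h(y^a)-h(y)$. Each $\kappa_x$ satisfies $0<\kappa_x(y^a)\le e^L\kappa_x(y)$, and this property passes to mixtures. Hence

$$|\partial_a\log\sigma|\le L\qquad\text{for all }\sigma\in\mathcal C.\tag{5}$$

If $X'$ is $X$ with bit $a$ of row $i$ flipped, then for every function $h$,

$$\langle\kappa_{X'},h\rangle-\langle\kappa_X,h\rangle=\tfrac1t\langle\kappa_{x_i},\partial_ah\rangle.\tag{6}$$

Call $\sigma$ *bad for $X$* if (4) fails. The $2N$ *tilts* of $\sigma$ are the functions

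$$h^\sigma_{j,\pm}=\pm2\gamma f_j^\sigma-\log\langle\sigma,e^{\pm2\gamma f_j^\sigma}\rangle.$$

Each tilt $h$ satisfies $|h|\le1$ and $\langle\sigma,e^h\rangle=1$.

The noise changes a row with probability at most $\gamma/2$. So if $\sigma$ is bad for $X$, then $\pm(\langle\kappa_X,f_j^\sigma\rangle-\langle\sigma,f_j^\sigma\rangle)\ge\gamma/2$ for some $j$ and some sign. By Hoeffding's lemma, the corresponding tilt satisfies $\langle\kappa_X,h\rangle\ge\gamma^2-(2\gamma)^2/8=\gamma^2/2$. By the choice of $\beta$,

$$\sigma\text{ is bad for }X\quad\Longrightarrow\quad e^{\beta\langle\kappa_X,h\rangle}\ge40N/\rho\ \text{ for some tilt }h\text{ of }\sigma.\tag{7}$$

### A.2 The Case $\log(8/\delta)\ge L$

In this case we obtain pure DP. Let $\Pi$ be the projection onto $\mathcal C$ from Lemma 15. To each finite word $\omega$ over the alphabet $[N]\times\{\pm\}$ we attach a distribution $\sigma_\omega\in\mathcal C$. The empty word gets the uniform distribution, and appending a letter $c$ gives

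$$\sigma_{\omega c}=\Pi\big(\sigma_\omega\exp(h_c^{\sigma_\omega})\big).$$

The algorithm is an exponential mechanism [McSherry and Talwar, 2007]. It draws $\omega$ with probability proportional to

$$W_X(\omega)=(4N)^{-|\omega|}\exp\big(\beta\langle\kappa_X,\log\sigma_\omega\rangle\big)$$

and outputs $\sigma_\omega$. The weights are positive and sum to at most $2$.

By (5) and (6), flipping one bit changes each $\log W_X(\omega)$ by at most $\beta L/t$. The algorithm is thus $(2\beta L/t)$-DP per attribute, and $2\beta L/t\le\epsilon$ by (3).

Suppose $\sigma_\omega$ is bad for $X$, and let $c$ index the tilt given by (7). Since $\kappa_X\in\mathcal C$, Lemma 15 shows that the projection does not decrease $\langle\kappa_X,\log(\cdot)\rangle$. Therefore

$$W_X(\omega c)\ge\frac1{4N}\cdot\frac{40N}{\rho}\,W_X(\omega).$$

Distinct words have distinct one-letter extensions. So the bad words carry at most a fraction $\rho/10$ of the total weight.

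### A.3 The Case $\log(8/\delta)<L$

We first build an algorithm for a given prior $\nu$ on tables.

**One round.** Put $\sigma=\mathbb E_{X\sim\nu}\kappa_X$ and

$$\mathcal H=\big\{h:\{0,1\}^w\to[-1,1]\ :\ \langle\sigma,e^h\rangle\le1\big\}.$$

For a finitely supported distribution $\Gamma$ on $\mathcal H$, define

$$Z_\Gamma(X)=\sum_h\Gamma(h)e^{\beta\langle\kappa_X,h\rangle},\qquad\Phi(\Gamma)=\mathbb E_{X\sim\nu}\log Z_\Gamma(X).$$

The vectors $(Z_\Gamma(X))_X$ form the convex hull of a compact set of positive vectors in finite dimension. So $\Phi$ has a maximizer $\Gamma$, which we fix.

On input $X$, the round outputs $h$ with probability $\Gamma(h)e^{\beta\langle\kappa_X,h\rangle}/Z_\Gamma(X)$. This is defined for every table, including those outside the support of $\nu$. When $X\sim\nu$, let $\nu_h$ be the posterior given $h$, and put $\sigma_h=\mathbb E_{X\sim\nu_h}\kappa_X$.

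**Lemma 10.** *The round has the following properties.*

*(a) For every $h$ in the support of $\Gamma$, there is a constant $c_h$ with $h=\mathrm{clip}_{[-1,1]}\big(\log(\sigma_h/\sigma)-c_h\big)$.*

*(b) $\Pr_{X\sim\nu}[\sigma\text{ is bad for }X]\le\rho/5+\beta\big(H(\sigma)-\mathbb EH(\sigma_h)\big)$.*

*Proof.* (a) Moving $\Gamma$ toward a point mass at $h'\in\mathcal H$ cannot increase $\Phi$. Differentiating gives

$$\mathbb E_\nu\big[e^{\beta\langle\kappa_X,h'\rangle}/Z_\Gamma(X)\big]\le1.\tag{8}$$

The left side averages to $1$ over $h'\sim\Gamma$, so equality holds on the support of $\Gamma$. For $h$ in the support, this means $\nu_h(X)=\nu(X)e^{\beta\langle\kappa_X,h\rangle}/Z_\Gamma(X)$.

Now (8) reads $\mathbb E_{\nu_h}e^{\beta\langle\kappa_X,h'-h\rangle}\le1$, and Jensen's inequality gives $\langle\sigma_h,h'-h\rangle\le0$. Thus $h$ maximizes $\langle\sigma_h,\cdot\rangle$ over $\mathcal H$.

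This convex program is strictly feasible. So for some multiplier $\tau\ge0$, the function $h$ maximizes

$$\sum_y\big(\sigma_h(y)h(y)-\tau\sigma(y)e^{h(y)}\big)$$

subject only to $|h|\le1$. If $\tau=0$, then $h\equiv1$, which is not in $\mathcal H$. Hence $\tau>0$, and maximizing each term gives (a) with $c_h=\log\tau$.

(b) Let $\Gamma'$ put mass $1-\rho/10$ on the zero function and spread the rest evenly over the $2N$ tilts of $\sigma$. Then $\log Z_{\Gamma'}(X)\ge-\rho/5$ for all $X$. If $\sigma$ is bad for $X$, then (7) gives $Z_{\Gamma'}(X)\ge3-\rho/10>e$. Therefore

$$\Phi(\Gamma)\ge\Phi(\Gamma')\ge\Pr_\nu[\sigma\text{ is bad for }X]-\rho/5.$$

In the other direction, the law of $h$ given $X$ has nonnegative KL divergence from $\Gamma$. This says that $\log Z_\Gamma(X)\le\beta\,\mathbb E[\langle\kappa_X,h\rangle\mid X]$, and so $\Phi(\Gamma)\le\beta\,\mathbb E\langle\sigma_h,h\rangle$.

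Since $\langle\sigma,e^h\rangle\le1$, the variational formula for KL divergence gives $\langle\sigma_h,h\rangle\le\mathrm{KL}(\sigma_h\|\sigma)$. Finally, $\mathbb E\,\mathrm{KL}(\sigma_h\|\sigma)=H(\sigma)-\mathbb EH(\sigma_h)$, because $\mathbb E\sigma_h=\sigma$. ∎

**The algorithm $\mathcal B_\nu$.** Put $\nu_0=\nu$ and $R=\lceil20\beta w/\rho\rceil$. For $s=1,\dots,R$, run the round for the prior $\nu_{s-1}$ on $X$, obtain $h_s$, and let $\nu_s$ be the resulting posterior. Write $\sigma_s=\mathbb E_{X\sim\nu_s}\kappa_X$, which lies in $\mathcal C$ and is determined by $h_1,\dots,h_s$. Output $\sigma_s$ for a uniformly random $s\in\{0,\dots,R-1\}$.

The entropies in Lemma 10(b) telescope, and $H(\sigma_0)\le w$. Hence

$$\Pr_{X\sim\nu}[\mathcal B_\nu(X)\text{ is bad for }X]\le\frac\rho5+\frac{\beta w}R\le\frac\rho4.\tag{9}$$

The number of rounds is far too large for a composition theorem. We instead control the realized quantities

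$$V_{i,a}=\sum_{s=1}^R\langle\kappa_{x_i},\partial_ah_s\rangle^2,\qquad V=\max_{i\in[t],\,a\in[w]}V_{i,a}.$$

**Lemma 11.** *When $X\sim\nu$, we have $\Pr[V>30L]\le e^{-L}$.*

*Proof.* Given $X$, draw $Y\sim\kappa_X$ independently of the run. Then $\sigma_s$ is the conditional law of $Y$ given $h_1,\dots,h_s$. Fix $a$, and put

$$\Delta_s=\partial_a\log(\sigma_s/\sigma_{s-1})(Y).$$

By Bayes' rule, conditioning also on $Y=y$ multiplies the probability of $h_s$ given the past by $\sigma_s(y)/\sigma_{s-1}(y)$. Therefore

$$\mathbb E\big[e^{\Delta_s}\mid Y=y,\ h_{<s}\big]=\mathbb E\Big[\frac{\sigma_s(y^a)}{\sigma_{s-1}(y^a)}\ \Big|\ h_{<s}\Big]=1.$$

It follows that the product

$$\prod_s\frac{1+e^{\Delta_s}}2=\exp\Big(\frac12\sum_s\Delta_s\Big)\prod_s\cosh(\Delta_s/2)$$

has mean $1$. The sum $\sum_s\Delta_s$ telescopes, and it is at least $-2L$ by (5). Hence $\mathbb E\prod_s\cosh(\Delta_s/2)\le e^L$.

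Clipping is $1$-Lipschitz, so Lemma 10(a) gives $|\partial_ah_s(Y)|\le\min\{|\Delta_s|,2\}$. We also have $\log\cosh(\Delta/2)\ge\min\{\Delta^2,4\}/10$, because $\log\cosh u\ge5u^2/12$ for $|u|\le1$. Thus

$$\mathbb E\exp\Big(\frac1{10}\sum_s(\partial_ah_s(Y))^2\Big)\le e^L.$$

Given $X$ and the run, $Y$ has law $\frac1t\sum_i\kappa_{x_i}$. Jensen's inequality yields $\frac1t\sum_i\mathbb Ee^{V_{i,a}/10}\le e^L$. Summing over $a$ gives $\mathbb Ee^{V/10}\le tw\,e^L\le e^{2L}$, and Markov's inequality finishes the proof. ∎

For an algorithm $\mathcal B$ and a table $X$, define

$$\delta_X(\mathcal B)=\max_{X'}\ \sup_E\ \big(\Pr[\mathcal B(X)\in E]-e^\epsilon\Pr[\mathcal B(X')\in E]\big)\ \ge0,$$

where $X'$ ranges over the tables that differ from $X$ in one bit.

**Lemma 12.** *$\mathbb E_{X\sim\nu}\,\delta_X(\mathcal B_\nu)\le\delta/4$.*

*Proof.* Fix $X$ and $X'$, and run $\mathcal B_\nu$ on $X$. Let $\mathbb E_s$ denote expectation given $h_{<s}$, and put $\xi_s=\beta(\langle\kappa_{X'},h_s\rangle-\langle\kappa_X,h_s\rangle)$. The log-likelihood ratio of the run under $X$ against $X'$ is

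$$\mathcal L=\sum_s\big(\log\mathbb E_se^{\xi_s}-\xi_s\big).$$

By (6), $|\xi_s|\le2\beta/t$ and $\sum_s\xi_s^2\le\beta^2V/t^2$. Put $\ell=\log(8/\delta)<L$ and $\lambda=2\ell/\epsilon\ge1$. Condition (3) reads $t\ge20\beta\sqrt{L\ell}/\epsilon$, so $\lambda|\xi_s|\le\frac15$.

For $|u|\le\frac15$ we have $e^u\le1+u+u^2$ and $e^{-u-3u^2}\le1-u-u^2$. Hence

$$\big(\mathbb E_se^{\xi_s}\big)^\lambda\ \mathbb E_se^{-\lambda\xi_s-3\lambda^2\xi_s^2}\le\exp\big((\lambda-\lambda^2)\,\mathbb E_s\xi_s^2\big)\le1.$$

So $\exp(\lambda\mathcal L-3\lambda^2\sum_s\xi_s^2)$ has mean at most $1$. When $V\le30L$, we have $3\lambda^2\sum_s\xi_s^2\le0.9\,\ell$. By Markov's inequality,

$$\Pr[\mathcal L>\epsilon,\ V\le30L]\le e^{-2\ell+0.9\ell}\le\delta/8.$$

For every $E$, the difference in the definition of $\delta_X$ is at most $\Pr[\mathcal L>\epsilon]$. Since $V$ does not depend on $X'$,

$$\delta_X(\mathcal B_\nu)\le\delta/8+\Pr[V>30L\mid X].$$

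Now average over $X\sim\nu$ and apply Lemma 11, noting that $e^{-L}\le\delta/8$. ∎

**Removing the prior.** Algorithms with finitely many possible outputs form a convex set under mixing. On this set, the finitely many functions

$$\phi_X(\mathcal B)=\frac1\rho\Pr[\mathcal B(X)\text{ is bad for }X]+\frac1\delta\,\delta_X(\mathcal B)$$

are convex. By (9) and Lemma 12, $\mathbb E_\nu\phi_X(\mathcal B_\nu)\le\frac12$ for every prior $\nu$. Lemma 14 gives one algorithm $\mathcal B$ with $\phi_X(\mathcal B)\le1$ for all $X$. Both terms of $\phi_X$ are nonnegative, so $\mathcal B$ is accurate and private. This proves Theorem 6. ∎

## B Omitted Proofs

### B.1 Proofs for the pDP Analysis

*Proof of Proposition 5.* Suppose the ratio of densities in $r_z$ lies in $[1/K,K]$. Since $(1-q+qK)(1-q+q/K)\ge1$, we get $|\log r_z|\le\log(1+q(K-1))$. For pure DP this holds almost surely with $K=e^{\epsilon_0}$.

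For approximate DP take $K=2e^{\epsilon_0}$, and fix the other sampled records. Consider the event that one of the two densities exceeds $K$ times the other. Let $a$ and $a'$ be its probabilities under the former and the latter. Then

$$2e^{\epsilon_0}a'\le a\le e^{\epsilon_0}a'+\delta_0,$$

so $a'\le\delta_0$ and $a\le2\delta_0$. The union of the two such events has probability at most $3\delta_0$ under either density, and hence under $P$ and $Q$. ∎

The next lemma makes (2), and the two effects described in Section 3.2, precise without assuming positive densities. Run $\mathcal A$, draw replicas $S_1,\dots,S_k$, and put $T_l=S_l\setminus\{z\}$. Let $P_k$ and $Q_k$ be the laws of $(o,T_1,\dots,T_k)$ on $D^-$ and on $D^+$.

**Lemma 13.** *Let $(D,z)$ have informed loss $(\mu,\zeta)$ with $0<\mu\le1$. There is a set $O$ of outputs such that the event*

$$\mathcal G=\{o\in O,\ \text{and }(T_l,o)\in G\text{ for all }l\}$$

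*has probability at least $1-(k+\frac{20}{\alpha\mu})\zeta$ under both $P_k$ and $Q_k$, and the following hold.*

*(a) For $o\in O$, the numbers $\log\mathbb E_P[r_z\mid o,G]$ and $-\log\mathbb E_Q[r_z^{-1}\mid o,G]$ are equal, and lie within $\alpha\mu/2$ of $\log(p_{D^+}(o)/p_{D^-}(o))$.*

*(b) On $\mathcal G$, $|\log(dQ_k/dP_k)|\le3k\mu$.*

*(c) On input $D^+$, given $(o,T_1,\dots,T_k)\in\mathcal G$, the events $z\notin S_l$ are independent. Each has probability at least $(1-q)e^{-\mu}$.*

*Proof.* Write $p^\pm=p_{D^\pm}(o)$, $u=P(G^c\mid o)$ and $v=Q(G^c\mid o)$. Set $u=1$ where $p^-=0$, and $v=1$ where $p^+=0$.

Sum the identity $Q=r_zP$ over all $T$ with $(T,o)\in G$. This shows that $p^+(1-v)$ and $p^-(1-u)$ are within a factor $e^\mu$ of each other. When they are positive,

$$\frac{p^+(1-v)}{p^-(1-u)}=\mathbb E_P[r_z\mid o,G]=\frac1{\mathbb E_Q[r_z^{-1}\mid o,G]}.\tag{10}$$

Let $\theta=\alpha\mu/4\le\frac18$ and $O=\{u\le\theta,\ v\le\theta\}$. By Markov's inequality, $P(u>\theta)$ and $Q(v>\theta)$ are at most $\zeta/\theta$. Where $u\le\theta$, we have $p^-\le e^\mu p^+/(1-\theta)\le4p^+$. Thus $P(u\le\theta<v)\le4\zeta/\theta$, and $P(o\notin O)\le5\zeta/\theta$.

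Under $P_k$ each pair $(T_l,o)$ has law $P$, so a union bound gives the stated probability. The argument for $Q_k$ is symmetric.

Part (a) follows from (10), since $-\log(1-\theta)\le2\theta$. In particular, $|\log(p^+/p^-)|\le2\mu$ on $O$. Part (b) then follows from

$$\frac{dQ_k}{dP_k}=\Big(\frac{p^-}{p^+}\Big)^{k-1}\prod_{l=1}^kr_z(T_l,o).$$

For (c), the replicas are independent given $o$, and the definition of $\pi_{D^+}$ gives $\Pr[z\notin S_l\mid o,T_l]=(1-q)/r_z(T_l,o)$. ∎

### B.2 Proofs for the Privacy Report

*Proof of Theorem 7.* In Step 1, $\beta=32\log(480|\mathcal Z|/\rho)=O(\Lambda)$ and $L=O(\Lambda+\log t)$. So (3) holds for some $t=O(\Lambda^{3/2}\min\{\Lambda,\log(1/\delta)\}^{1/2})$, which gives the bound on $k$.

The queries in Step 4 do not depend on $D$. They depend on $o$ only through the orderings that the statistics induce on $\{0,1\}^w$. We fix one algorithm $\mathcal B$ for each of the finitely many tuples of orderings, so the report is measurable.

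*Statement 1.* Fix $z\in\mathcal Y$, drop the subscript $z$, and fix an event $E$. Let $\psi(o,T_1,\dots,T_k)$ be the probability that the output and the report fall in $E$ when the replicas are $T_1,\dots,T_k$. Let $\psi^+$ be the conditional probability of $E$ given $(o,T_1,\dots,T_k)$ on input $D^+$. The probabilities of $E$ on $D^-$ and $D^+$ are then $\mathbb E_{P_k}\psi$ and $\mathbb E_{Q_k}\psi^+$.

On $D^+$, the table differs from the one built from $T_1,\dots,T_k$ in $J=|\{l:z\in S_l\}|$ bits. On $\mathcal G$, Lemma 13(c) shows that each replica contains $z$ independently with probability at most $q+\mu$. It therefore gives the conditional bounds

$$\mathbb Ee^J\le e^{2k(q+\mu)},\qquad\Pr[J=0]\ge\big((1-q)e^{-\mu}\big)^k\ge e^{-2k(q+\mu)}.$$

By group privacy for $\mathcal B$, flipping $J$ bits raises the probability of $E$ to at most $e^J(\psi+\delta)$. So on $\mathcal G$,

$$e^{-2k(q+\mu)}\psi\le\psi^+\le e^{2k(q+\mu)}(\psi+\delta).$$

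Now integrate using Lemma 13(b). Since $2k(q+\mu)+3k\mu\le\epsilon'$,

$$\mathbb E_{Q_k}\psi^+\le e^{\epsilon'}\mathbb E_{P_k}\psi+e^{\epsilon'}\delta+\zeta',\qquad\mathbb E_{P_k}\psi\le e^{\epsilon'}\mathbb E_{Q_k}\psi^++\zeta'.$$

*Statements 2 and 3.* With probability at least $1-\rho/2$, the distribution $\sigma$ satisfies (4). Then, for each statistic $g$, at least $t/4$ rows have $g\le a_g(\sigma)$ and at least $t/4$ rows have $g\ge a_g(\sigma)$. So $a_g(\sigma)$ lies in any interval that misses fewer than $t/4$ of the row values.

Suppose the rows independently miss an interval with probability at most $\frac18$. By Hoeffding's inequality, $t/4$ or more of them miss it with probability at most $e^{-t/32}\le\rho/(4|\mathcal Z|)$. We apply this to at most $2|\mathcal Z|$ statistics, so it remains to exhibit the intervals.

Let $z\in\mathcal Y\setminus D$, and condition on $o$ and on the event $\mathcal G$ for $z$. The replicas are then independent with law $P(\cdot\mid o,G)$. On them, $\bar r_z=r_z$ lies in $[e^{-\mu_z},e^{\mu_z}]$, so its standard deviation is at most $\sinh\mu_z\le1.2\mu_z$.

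The logarithm is $e$-Lipschitz on $[1/e,e]$. By Chebyshev's inequality, each row satisfies, with probability at least $\frac78$,

$$\big|g_{z,+}-\log\mathbb E_P[r_z\mid o,G]\big|\le1.2\,e\,\mu_z\sqrt{8/b}\le\alpha\mu_z/2.$$

By Lemma 13(a), such a row is within $\alpha\mu_z$ of $\log(p_{D^+}(o)/p_{D^-}(o))$. For $z\in\mathcal Y\cap D$, the same argument with $Q$ and $r_z^{-1}$ places $g_{z,-}$ within $\alpha\mu_z$ of the negative of this number. Taking absolute values, and adding the probabilities $\zeta_z'$ that the events $\mathcal G$ fail, proves Statement 2.

Finally, let $z\in D$ and condition on $o$ alone. A replica omits $z$ with probability $(1-q)p_{D^-}(o)/p_D(o)$. So $g_{z,0}$ has mean $p_{D^-}(o)/p_D(o)$ and variance at most $1/b$. It is within $\sqrt{8/b}\le\alpha$ of its mean with probability at least $\frac78$. This proves Statement 3. ∎

### B.3 Proof of the Lower Bound

*Proof of Theorem 9.* We show that a report with too small an $\epsilon'$ would contradict Lemma 16.

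*Parameters.* With $c_0$ from Lemma 16, put

$$d=\lfloor\tfrac13\log_2|\mathcal Z|\rfloor,\qquad\ell=\min\{\tfrac12\log(1/\delta),\ c_0^4d/16\},\qquad n_0=\lfloor\tfrac{c_0}2\sqrt{d\ell}\rfloor,$$

$$B=\lfloor(10^4\alpha)^{-2}\rfloor,\qquad s=dB,\qquad r=\lfloor1/(qsn_0)\rfloor,\qquad n=rsn_0.$$

If $c$ is small enough, the hypotheses give $B\ge1$, $1/c_0\le n_0\le d$ and $2\log n_0\le\ell\le c_0n_0$. By Lemma 16, no $(1,e^{-\ell})$-DP algorithm estimates the column means of $n_0\times d$ tables with expected $\ell_1$ error $d/10$.

Also, $qsn_0\le qd^2/\alpha^2\le1$. Hence $r\ge1$ and $\frac1{2q}\le n\le\frac1q$.

*A family of sign vectors.* Take a $4$-wise independent family of at most $(2B)^4$ vectors $\chi\in\{\pm1\}^B$, for example from cubic polynomials over a binary field. Let $\mathcal U\subseteq\{\pm1\}^s$ consist of all concatenations $(\pm\chi,\dots,\pm\chi)$ of $d$ signed copies of one $\chi$.

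For $v\in\mathbb R^B$ and a random $\chi$, we have $\mathbb E(\chi\cdot v)^2=\|v\|_2^2$ and $\mathbb E(\chi\cdot v)^4\le3\|v\|_2^4$. Hölder's inequality gives

$$\mathbb E|\chi\cdot v|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3B}.$$

Summing over the $d$ blocks and choosing the best signs, we get

$$\max_{u\in\mathcal U}u\cdot v\ge\|v\|_1/\sqrt{3B}\qquad\text{for all }v\in\mathbb R^s.\tag{11}$$

*The algorithm $\mathcal M$.* Split $[n]$ into $s$ groups of size $rn_0$, and let $g(i)$ be the group of $i$. A *record* is a pair $y=(i,x)\in[n]\times\{\pm1\}^d$. A *probe* is a function

$$f_{u,j}(i,x)=\frac{1+u_{g(i)}x_j}2,\qquad u\in\mathcal U,\ j\in[d].$$

Since $n$ and $B$ are at most $|\mathcal Z|^{1/10}$, the number of records and probes is at most $n2^d+d2^d(2B)^4\le|\mathcal Z|$. We identify them with distinct elements of $\mathcal Z$.

If $S=\{y,f\}$ consists of one record and one probe, $\mathcal M$ outputs $o\in\{\pm1\}$ with probability $\frac12(1+of(y)/4)$. Otherwise it outputs a uniform sign. All probabilities lie in $[\frac38,\frac58]$, so $\mathcal M$ is $1$-DP.

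*Losses encode queries.* Let $D$ consist of $n$ records, and let $\bar f$ be the mean of a probe $f$ over $D$. Then $\mathcal A(D)$ is uniform, and

$$\epsilon(o,D,D_{\pm f})=\big|\log(1+o\,\tau q\bar f)\big|,\qquad\tau=\frac{nq(1-q)^{n-1}}4\in\Big[\frac1{8e},\frac14\Big].$$

For either value of $o$, this is a known increasing function of $\bar f\in[0,1]$ with slope at least $q/25$. Since $\epsilon\le2q$, an accurate report determines every $\bar f$ to within $50\alpha$.

*Decoding.* Given $s$ tables in $\{\pm1\}^{n_0\times d}$, fill group $g$ with $r$ copies of each row of table $g$. Let $v_j\in[-1,1]^s$ list the means of column $j$ in the $s$ tables. Then $\bar f_{u,j}=(1+u\cdot v_j/s)/2$, so an accurate report determines every $u\cdot v_j$ to within $100\alpha s$.

Choose $\hat v_j\in[-1,1]^s$ consistent with these estimates, or zero if there is no such vector. When the report is accurate, (11) gives

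$$\|\hat v_j-v_j\|_1\le200\alpha s\sqrt{3B}\le s/20.$$

Allowing for failure with probability $0.01$, the expected $\ell_1$ error of the column means, averaged over the $s$ tables, is at most $0.07d$.

*Contradiction.* Suppose that $2r\epsilon'\le1$. Replacing one row of one table takes at most $2r$ additions and removals. By group privacy the decoder is $(1,2er\delta)$-DP, and

$$2er\delta\le2e\delta/q\le\sqrt\delta\le e^{-\ell}.$$

Now fix any prior on $n_0\times d$ tables. Place the input table in a uniformly random group, draw the other tables independently from the prior, and return the estimates for the input's group. This algorithm is $(1,e^{-\ell})$-DP, and its expected error under the prior is at most $0.07d$.

The $(1,e^{-\ell})$-DP algorithms form a convex set. So Lemma 14 gives one whose expected error is at most $d/10$ on every table, which is impossible. Therefore

$$\epsilon'>\frac1{2r}\ge\frac{qsn_0}2=\Omega\big(q\,\alpha^{-2}d^{3/2}\ell^{1/2}\big).$$

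Since $q\ge\epsilon/2$, this is the stated bound. ∎

## C Technical Lemmas

**Lemma 14** (Minimax). *Let $\phi_1,\dots,\phi_K$ be real convex functions on a convex set. Suppose that for every probability vector $\nu$, some point satisfies $\sum_i\nu_i\phi_i\le a$. Then for every $a'>a$, some point satisfies $\max_i\phi_i\le a'$.*

*Proof.* Consider the set of vectors in $\mathbb R^K$ that dominate $(\phi_i(x))_i$ for some point $x$. This set is convex. If the conclusion fails, it is disjoint from the open orthant $(-\infty,a')^K$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector $\nu$. Then $\sum_i\nu_i\phi_i\ge a'$ everywhere, a contradiction. ∎

**Lemma 15** (Information projection; Csiszár, 1975). *Let $\mathcal C$ be a nonempty compact convex set of distributions on a finite set, and let $\sigma$ have full support. Then $\Pi(\sigma)=\arg\min_{\kappa\in\mathcal C}\mathrm{KL}(\kappa\|\sigma)$ satisfies $\mathrm{KL}(\kappa\|\Pi(\sigma))\le\mathrm{KL}(\kappa\|\sigma)$ for all $\kappa\in\mathcal C$.*

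**Lemma 16** (Steinke and Ullman, 2015, Theorem 3.1). *There is a constant $c_0\in(0,1)$ with the following property. Let $n_0\ge1/c_0$ and $e^{-c_0n_0}\le\delta_0\le n_0^{-2}$. Suppose that an algorithm from $\{\pm1\}^{n_0\times d}$ to $[-1,1]^d$ is $(1,\delta_0)$-DP under replacement of a row, and estimates the column means of every table with expected $\ell_1$ error at most $d/10$. Then $n_0\ge c_0\sqrt{d\log(1/\delta_0)}$.*
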